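# Deep Network Approximation: Which Activation Functions Can Replace ReLU?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An activation function $\varrho$ *replaces* ReLU if every ReLU network can be approximated arbitrarily well on bounded sets by $\varrho$-activated networks whose width and depth are larger only by constant factors. Zhang, Lu and Zhao gave sufficient conditions for this and observed that rational functions fail. We give a necessary and sufficient condition for all continuous, piecewise elementary, non-oscillating activation functions. The condition is arithmetic. We attach a set of exponents to $\varrho$, and prove that $\varrho$ replaces ReLU exactly when one exponent is infinite or the exponents satisfy an integer polynomial equation with odd constant term. Thus $|x|^{\sqrt3}$ replaces ReLU, while $|x|^{\sqrt2}$, $\sqrt[3]{x}$ and $\log(1+x^2)$ do not. No single depth factor serves all functions that replace ReLU. For non-affine semialgebraic $\varrho$, the number of neurons needed to approximate ReLU within $\varepsilon$ is always $\Theta(1)$, $\Theta(\log\log\frac1\varepsilon)$ or $\Theta(\log\frac1\varepsilon)$, and we determine which case occurs.

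## 1 Introduction

Most of the approximation theory of deep networks has been developed for $\mathrm{ReLU}(x)=\max\{0,x\}$. Whether this theory depends on the choice of activation function is a basic question.

Zhang, Lu and Zhao (2024) showed that it transfers to most common activation functions. Suppose that $\varrho$ has a kink, or is a smoothed ReLU, or is S-shaped with a point of nonzero curvature. Then a $\varrho$-activated network of fixed size approximates ReLU to any accuracy, so ReLU networks can be simulated with constant overhead. They also asked which activation functions lack this property, and pointed to polynomials and rational functions as examples.

One might guess that every other function given by a formula works. This is false. We determine the exact boundary for non-oscillating elementary functions. It is governed by the parity of the exponents in the expansions of $\varrho$.

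### 1.1 Definition of Activation Function Set

A germ at $t=+\infty$ is *elementary* if it is obtained from $t$ and real constants by finitely many of the following operations:

- arithmetic operations, $\exp$, $\log|\cdot|$ and $\arctan$;
- the sine of a bounded germ;
- a continuous root of a nonzero polynomial whose coefficients have already been obtained.

For $\varrho:\mathbb R\to\mathbb R$, put $\varrho_\infty=\varrho$ and $\varrho_p(x)=\varrho(p+1/x)$ for $p\in\mathbb R$. Let $\mathscr E$ be the set of continuous $\varrho$ for which there is a finite set $P\subset\mathbb R\cup\{\infty\}$, containing $\infty$, such that:

- $\varrho$ is real analytic outside $P$;
- the germs $\varrho_p(t)$ and $\varrho_p(-t)$ are elementary for each $p\in P$.

The set $\mathscr E$ contains every continuous function given by such formulas on finitely many intervals, and in particular every continuous semialgebraic function. Of the seventeen activation functions listed by Zhang, Lu and Zhao, only GELU is not of this form, and their theorem already covers it. Oscillating functions such as $\sin x$ are outside $\mathscr E$ and are not treated here.

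For each $p\in\mathbb R\cup\{\infty\}$, separate the even and odd parts:
$$\varrho_p(x)=E_p(|x|)+x\,O_p(|x|).\tag{1}$$
Each of the germs $E_p,O_p$ has a unique transseries expansion $\sum c_{\mathfrak m}\mathfrak m$. The monomials $\mathfrak m$ are functions such as $t^\alpha$, $t^{-1}\log t$ and $e^{-t}$. Terms smaller than every power of $t$ are retained (see Section 3.1). The *degree* of a monomial is
$$\deg\mathfrak m=\lim_{t\to\infty}\frac{\log\mathfrak m(t)}{\log t}\in[-\infty,\infty].$$

The *exponent set* $S(\varrho)$ consists of the degrees of all monomials that occur in some $E_p$ or $O_p$. Points $p\notin P$ contribute only even integers.

A set $S$ *satisfies an odd relation* if $Q(\alpha_1,\dots,\alpha_k)=0$ for some real $\alpha_1,\dots,\alpha_k\in S$ and some integer polynomial $Q$ whose constant term is odd.

### 1.2 Main Results

Let $\mathcal{NN}_\varrho\{N,L\}$ denote the functions realized by $\varrho$-activated networks with at most $L$ hidden layers of at most $N$ neurons each. The weights are arbitrary real numbers.

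We say that $\varrho$ *replaces ReLU* if there are scaling factors $a,b\in\mathbb N^+$ with the following property. For all $N,L$ and all input and output dimensions, every member of $\mathcal{NN}_{\mathrm{ReLU}}\{N,L\}$ is, on each bounded set, a uniform limit of members of $\mathcal{NN}_\varrho\{aN,bL\}$.

**Theorem 1.** *For $\varrho\in\mathscr E$, the following are equivalent.*

1. *$\varrho$ replaces ReLU.*
2. *For some $N,L$, ReLU is a limit in measure on $[-1,1]$ of members of $\mathcal{NN}_\varrho\{N,L\}$.*
3. *$S(\varrho)$ contains $+\infty$ or $-\infty$, or satisfies an odd relation.*

When condition 3 holds, width and depth bounds for ReLU networks carry over to $\varrho$ up to constants. When it fails, networks of any fixed size stay a positive distance from ReLU in every $L^p$ norm, however large their weights.

The criterion is unaffected by changing the sign of an exponent, adding an even integer to it, or adjoining even integers to $S(\varrho)$. This gives the first corollary.

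**Corollary 2.** *The functions $|x|^\alpha$ with $\alpha>0$, and $(1+x^2)^{\alpha/2}$ with $\alpha\in\mathbb R$, replace ReLU if and only if $\alpha$ is a root of an integer polynomial with odd constant term.*

So the successful and the unsuccessful values of $\alpha$ are both dense, and every transcendental value fails.

A semialgebraic function has rational exponents, by Puiseux's theorem. An exponent $m/q$ with $m$ odd satisfies the odd relation $qX-m=0$. Fractions with even numerator and odd denominator are closed under subtraction and multiplication, and include no odd integer. This gives the second corollary.

**Corollary 3.** *A continuous semialgebraic function fails to replace ReLU if and only if each of its exponents has even numerator and odd denominator.*

Section 2 gives quantitative results, related work and examples. Section 3 reduces the theorems to four propositions, which are proved in Sections 4–7.

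## 2 Further Discussions

### 2.1 Additional Results

All the constructions of Zhang, Lu and Zhao have depth factor at most $2$. No such bound holds for all functions that replace ReLU, whatever width factor is allowed.

**Theorem 4.** *Let $m\in\mathbb N^+$ and $\alpha=3^{1/m}$. Then $|x|^\alpha$ replaces ReLU, and every valid pair of scaling factors $(a,b)$ has $b\ge m$.*

Next we measure the cost of failure. Let $n_\varrho(\varepsilon)$ be the least number of hidden neurons in a $\varrho$-activated network that is uniformly within $\varepsilon$ of ReLU on $[-1,1]$.

**Theorem 5.** *Every non-polynomial $\varrho\in\mathscr E$ satisfies $n_\varrho(\varepsilon)=O(\log\log\frac1\varepsilon)$, with networks of bounded width. If $\varrho$ is continuous, semialgebraic and not affine, then $n_\varrho(\varepsilon)$ has the following order as $\varepsilon\to0$.*

| Condition on $\varrho$ | $n_\varrho(\varepsilon)$ |
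|---|---|
| some exponent has odd numerator | $\Theta(1)$ |
| no such exponent, and $\varrho$ is not a polynomial | $\Theta(\log\log\frac1\varepsilon)$ |
| $\varrho$ is a polynomial | $\Theta(\log\frac1\varepsilon)$ |

No growth rate is a lower bound for all failing members of $\mathscr E$. To see this, fix any $\omega(\varepsilon)\to\infty$. Consider the $\alpha>0$ for which, for some $\varepsilon<1/k$, an $|x|^\alpha$-activated network with at most $\omega(\varepsilon)$ neurons has error below $\varepsilon$. They form an open set, which is dense by Corollary 2. By Baire's theorem, some transcendental $\alpha$ lies in this set for every $k$.

### 2.2 Related Work

Exact conditions on the activation function are known for universality, where the network may grow with the accuracy. Shallow networks need a non-polynomial function (Leshno et al., 1993). Under mild regularity, deep networks need only a non-affine one (Kidger and Lyons, 2020; Kratsios et al., 2026). DasGupta and Schnitger (1993) compared activation functions up to polynomial overhead.

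For constant overhead, the closest work is Zhang, Lu and Zhao (2024). We use their reduction to a single ReLU, their networks for the identity and the product, and their idea of multiplying $x$ by an approximate step function. To our knowledge, no necessary and sufficient condition was known, and rational functions were the only members of $\mathscr E$ known to fail.

Rational approximation of ReLU goes back to Newman (1964) and Telgarsky (2017). Boullé, Nakatsukasa and Townsend (2020) obtained the sharp size $\Theta(\log\log\frac1\varepsilon)$ for trainable rational activation functions; see also Tang and Townsend (2026). Their lower bound counts degrees. This cannot suffice for algebraic functions, since $\sqrt{x^2+\varepsilon^2}$ has bounded degree and tends to $|x|$.

Transseries were used to prove non-expressibility by van den Dries, Macintyre and Marker (1997). Multiplying monomials by a character is modeled on the formal monodromy and the exponential torus of differential Galois theory (van der Put and Singer, 2003). Lemma 10 is a version of a result of Rosenlicht and Singer (1977), which we prove by the method of Ax (1971). The sign iterations used for the upper bounds are classical (Higham, 2008), apart from one step with a fractional power.

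### 2.3 Examples of Activation Functions

Exponents are listed up to sign and even integers.

| $\varrho(x)$ | Exponents | Replaces ReLU? |
|---|---|---|
| $\operatorname{arsinh}x$ and $x(1+x^2)^{-1/2}$ | $1$ | yes |
| $e^{-x^2}$ | $\infty$ | yes |
| $\lvert x\rvert^{\sqrt3}$ | $\sqrt3$ | yes |
| $\lvert x\rvert^{\sqrt2}$ | $\sqrt2$ | no |
| $\sqrt[3]x$ and $x(1+x^2)^{-1/3}$ | $2/3$ | no |
| $\log(1+x^2)$ and $e^{1/(1+x^2)}$ | $0$ | no |

## 3 Proofs of Theorems in Sections 1 and 2

### 3.1 Notations

*Definable* means definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and all restricted analytic functions. This structure is o-minimal and model complete (van den Dries, Macintyre and Marker, 1994). We use definable choice and cell decomposition (van den Dries, 1998).

The definable germs at $+\infty$ form a field $\mathcal H$ that is closed under differentiation, and each has a limit in $[-\infty,\infty]$. Elementary germs belong to $\mathcal H$, and members of $\mathscr E$ are definable. We write $\delta=t\,\frac{d}{dt}$, and $\log_r$, $\exp_r$ for $r$-fold iterates.

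Let $\mathbb T$ be the real closed field of logarithmic-exponential transseries in $t$. Its elements are formal sums $\sum c_{\mathfrak m}\mathfrak m$ with real coefficients whose support contains no infinite increasing sequence. A series is *purely infinite* if all its monomials exceed $1$.

The monomials form the increasing union of the groups
$$\mathfrak M_0=\{1\},\qquad \mathfrak M_{r+1}=\big\{e^b:\ b\text{ purely infinite, supported in }\mathfrak M_r\cup\{\log t,\dots,\log_{r+1}t\}\big\},$$
and $\mathbb T$ consists of all series supported in a single $\mathfrak M_r$. These groups are closed under real powers. By induction, each $\mathfrak m\in\mathfrak M_r\setminus\{1\}$ satisfies
$$\operatorname{supp}(\log\mathfrak m)\subset\mathfrak M_{r+1},\qquad |\log\mathfrak m|\ge c\log_rt\ \text{ for some real }c>0.\tag{2}$$

In $\mathbb T$, $f=o(g)$ means $|f|\le c|g|$ for every real $c>0$, and $f=O(g)$ means this for some $c$. Every nonzero element of $\mathbb T$ or $\mathbb T[i]$ can be written $c\,\mathfrak m(1+\eta)$, with $c$ a constant, $\mathfrak m$ its leading monomial and $\eta=o(1)$. Its degree is the real number infinitely close to $\log\mathfrak m/\log t$, or $\pm\infty$ if that ratio is infinite. We put $\deg0=-\infty$.

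Monomials of degree $0$ are called *slow*, and they form a group $\mathfrak S$. A purely infinite series that is $O(\log t)$ is supported in $\mathfrak S$.

We use the following facts from van den Dries, Macintyre and Marker (1997, 2001).

**(T1)** With analytic functions evaluated by their Taylor series, $\mathbb T$ is an elementary extension of $\mathbb R_{\mathrm{an},\exp}$. Hence definable functions extend to $\mathbb T$, and first-order statements about them remain true. Evaluation at $t$ embeds $\mathcal H$ in $\mathbb T$; this is the expansion used in Section 1.1. The image is closed under truncation, so every monomial of an element of $\mathcal H$ lies in $\mathcal H$.

**(T2)** The derivation $\delta$ extends from $\mathcal H$ to $\mathbb T$. It acts termwise, has kernel $\mathbb R$, and satisfies $\delta e^f=e^f\delta f$. If $g\ne0$ is infinite or infinitesimal, then $f=O(g)$ implies $\delta f=O(\delta g)$, and likewise for $o$.

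**(T3)** For positive infinite $w$, the substitution $f\mapsto f\circ w$ is an ordered field embedding that sends $t$ to $w$ and respects real constants, infinite sums and $\exp$. By model completeness, $f\circ w=f(w)$ for $f\in\mathcal H$. Substitution of $e^t$ maps monomials to monomials.

### 3.2 Propositions for Proving Theorems in Sections 1 and 2

Rescaling a function reveals only its leading term, while an exponent of $\varrho$ may lie behind infinitely many other terms. The first proposition shows that arithmetic and differentiation bring such exponents to the front.

**Proposition 6.** *Let $K\subset\mathcal H$ be the field generated over $\mathbb R$ by $t^2$ and all $\delta^jf$ with $j\ge0$, where $f$ ranges over finitely many elementary germs. Suppose that all nonzero elements of $K$ have finite degree, and let $A$ be the group of these degrees. Then every monomial of every element of $K$ has degree in $A$.*

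For $\varrho\in\mathscr E$ and $p\in P$, let $K_p$ be this field for the germs $E_p$ and $O_p$. The second proposition contains the network constructions.

**Proposition 7.** *Suppose that $\varrho\in\mathscr E$ is not a polynomial and does not replace ReLU.*

*(a) There is a set $I\subset\mathbb R$, closed under subtraction and multiplication, with $2\in I$ and $1\notin I$, that contains the degree of every nonzero element of every $K_p$.*

*(b) ReLU is approximated within $\varepsilon$ on $[-1,1]$ by $\varrho$-activated networks of bounded width and depth $O(\log\log\frac1\varepsilon)$.*

The third proposition is the obstruction. We construct an automorphism of a field of transseries that fixes the weights, reverses the sign of the input, preserves orders of magnitude and commutes with $\varrho$. The network then has outputs of comparable size at two opposite inputs, which ReLU does not.

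**Proposition 8.** *ReLU is not a limit in measure on $[-1,1]$ of members of $\mathcal{NN}_\varrho\{N,L\}$ in either of the following cases.*

*(a) $\varrho\in\mathscr E$, and $S(\varrho)$ is a subset of $\mathbb R$ that satisfies no odd relation.*

*(b) $\varrho(x)=|x|^\alpha$, where $\alpha>0$ and $1,\alpha,\dots,\alpha^L$ are linearly independent over $\mathbb Q$.*

The last proposition makes the obstruction quantitative. Analytic continuation around the origin takes the place of the automorphism.

**Proposition 9.** *Let $\varrho$ be continuous and semialgebraic, and suppose that all its exponents have even numerator and odd denominator. Then $n_\varrho(\varepsilon)=\Omega(\log\log\frac1\varepsilon)$.*

### 3.3 Proof of Theorem 1 Based on Propositions

Condition 1 implies condition 2 because ReLU is itself a ReLU network. Condition 2 implies condition 3 by Proposition 8(a).

Suppose that condition 1 fails. If $\varrho$ is a polynomial, then $S(\varrho)\subset I:=2\mathbb Z$. Otherwise take $I$ from Proposition 7(a). Proposition 6 applies to each $K_p$, and again gives $S(\varrho)\subset I$. In particular, all exponents are finite.

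Now let $Q(\alpha_1,\dots,\alpha_k)=0$ be an integer relation among exponents. Then $Q(0)=Q(0)-Q(\alpha_1,\dots,\alpha_k)$ lies in $I$. Since $I$ contains no odd integer, condition 3 fails. ∎

### 3.4 Proofs of Theorems in Section 2.1 Based on Propositions

*Proof of Theorem 4.* The relation $\alpha^m-3=0$ is odd, so Corollary 2 applies. The polynomial $X^m-3$ is irreducible by Eisenstein's criterion. Hence Proposition 8(b) excludes every depth below $m$, at every fixed width. ∎

*Proof of Theorem 5.* If $\varrho$ replaces ReLU, then $n_\varrho$ is bounded. With Proposition 7(b), this proves the first assertion. Corollary 3 and Proposition 9 then give the first two rows of the table.

Let $\varrho$ be a polynomial of degree $d\ge2$. A network with $n$ neurons is a polynomial of degree at most $d^n$. Its error is at least $c\,d^{-n}$, by Bernstein's (1914) lower bound for $|x|$.

For the upper bound, iterate the odd map
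$$s\mapsto s(3-s^2)/2,\tag{3}$$
starting from $s=x$. It preserves $[0,1]$ and multiplies $s\in[0,\frac12]$ by at least $\frac{11}8$. On $[\frac12,1]$, the quantity $\frac32(1-s)\le\frac34$ is replaced by at most its square. After $O(\log\frac1\varepsilon)$ steps, $x(1+s)/2$ is within $\varepsilon/2$ of ReLU. Each step costs a bounded number of neurons, by Lemmas 15 and 16 of Zhang, Lu and Zhao (2024), which are recalled in Section 5.1. ∎

## 4 Proof of Proposition 6

### 4.1 A Lemma for Proving Proposition 6

We work in the algebraically closed differential field $\mathbb T[i]$, whose constants are $\mathbb C$. Let $k\supset\mathbb C$ be an algebraically closed differential subfield.

An *elementary tower* over $k$ is a chain $k=T_0\subset\dots\subset T_m$ in which $T_j$ is the algebraic closure of $T_{j-1}(a_j,b_j)$. Here $b_j\neq0$, $\delta b_j=b_j\delta a_j$, and exactly one of $a_j,b_j$ lies in $T_{j-1}$. Each $T_j$ is closed under $\delta$.

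If $t\in k$, then any finitely many elementary germs lie in such a tower. For arctangents and sines, use the pairs $\big(2i\arctan u,\frac{1+iu}{1-iu}\big)$ and $(iu,\cos u+i\sin u)$.

We need two facts about the Kähler differentials $\Omega_{T/F}$ in characteristic zero (Ax, 1971; Rosenlicht, 1976).

- A derivation $\delta$ of $T$ that preserves $F$ acts on $\Omega_{T/F}$ by $\delta(f\,dg)=\delta f\,dg+f\,d(\delta g)$.
- Let $e_1,\dots,e_s\in F$ be linearly independent over $\mathbb Q$. If $dv=\sum_le_l\,du_l/u_l$ in $\Omega_{T/F}$, then $v$ and all $u_l$ are algebraic over $F$.

**Lemma 10.** *Let $M\supsetneq k$ be an algebraically closed differential field contained in an elementary tower over $k$. Then at least one of the following holds.*

*(i) Some $u\in M\setminus k$ has $\delta u/u\in k$.*

*(ii) Some $v\in M\setminus k$ has $\delta v=\sum_le_l\,\delta u_l/u_l$, with $e_l\in\mathbb C$ and $u_l\in k^\times$.*

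*Proof.* Take the least $m$ for which $M':=M\cap T_m\neq k$. The forms $\omega_j=da_j-db_j/b_j$, for $j\le m$, are a basis of $\Omega_{T_m/k}$. They satisfy $\delta\omega_j=d(\delta a_j-\delta b_j/b_j)=0$.

The $T_m$-span $V$ of $\{df:f\in M'\}$ is nonzero and closed under $\delta$. Choose a nonzero $\omega=\sum c_j\omega_j\in V$ with the fewest nonzero coefficients, scaled so that one of them is $1$. Then $\delta\omega=\sum(\delta c_j)\omega_j\in V$ has fewer nonzero coefficients, so it vanishes. Hence all $c_j\in\mathbb C$.

Choose $\mathbb Q$-linearly independent $e_l\in\mathbb C$ and integers $n_{jl}$ such that $c_j=\sum_ln_{jl}e_l$ and $n_{ml}=0$ for $l\ge2$. Put $v=\sum_jc_ja_j$ and $u_l=\prod_jb_j^{n_{jl}}$. Then
$$\omega=dv-\sum_le_l\frac{du_l}{u_l},\qquad \delta v=\sum_le_l\frac{\delta u_l}{u_l}.$$
The form $\omega$ vanishes in $\Omega_{T_m/M'}$, and $M'$ is algebraically closed. So $v$ and all $u_l$ lie in $M'$. They do not all lie in $k$, since $\omega\ne0$.

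If $b_m\in T_{m-1}$, then all $u_l$ lie in $M\cap T_{m-1}=k$, and (ii) holds. If $a_m\in T_{m-1}$, then $v$ and the $u_l$ with $l\ge2$ lie in $k$, and $u_1$ satisfies (i). ∎

### 4.2 Proof of Proposition 6 Based on Lemma 10

Let $M$ be the algebraic closure of $K(i)$ in $\mathbb T[i]$. In an algebraic equation for $f\in M^\times$, two terms have the same leading monomial. Hence $\deg f$ is finite, and $-\deg$ is a real valuation on $M$ of residue characteristic zero. Its value group on $K(i)$ is $A$.

Fix a homomorphism $\psi:(\mathbb R,+)\to\mathbb C^\times$ that is trivial on $A$, and put $\psi(-\infty)=0$. On series of degree less than $+\infty$, define the ring homomorphism
$$J\Big(\sum c_{\mathfrak m}\mathfrak m\Big)=\sum\psi(\deg\mathfrak m)\,c_{\mathfrak m}\mathfrak m.$$
We will show that $J$ fixes $K$.

**Step 1: $J$ commutes with $\delta$.** It suffices to show that all monomials of $\delta\mathfrak m$ have the same degree as $\mathfrak m$. For degree $-\infty$, this follows from (T2). For slow monomials it follows by induction on $r$, using $\delta e^b=e^b\delta b$ and the fact that $\delta\log_jt$ is a slow monomial. The product rule then gives it for $t^\alpha\mathfrak s$ with $\mathfrak s$ slow.

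**Step 2: an embedding close to the identity.** In residue characteristic zero, the inertia group maps onto the characters of the quotient of the value groups (Neukirch, 1999, Chapter II, §9). Explicitly, there is $\gamma\in\operatorname{Gal}(M/K(i))$ such that $\gamma f/f-\psi(\deg f)^{-1}$ has negative degree for every $f\in M^\times$.

Derivations extend uniquely to algebraic extensions, so $\gamma$ commutes with $\delta$. Thus $\iota=J\circ\gamma:M\to\mathbb T[i]$ is a differential embedding that fixes $\mathbb C$, and
$$\deg(\iota f-f)<\deg f\qquad\text{for all }f\in M^\times.\tag{4}$$

**Step 3: $\iota$ is the identity.** Let $k\subset M$ be the differential field fixed by $\iota$. It has three closure properties.

First, $k$ is algebraically closed. If $y$ is algebraic over $k$, then $\iota$ permutes its conjugates, so $y$ has a finite orbit. Subtracting the mean of the orbit, which lies in $k$, gives an element $z$ whose orbit sums to zero. If $z\neq0$, then by (4) this sum is a positive integer multiple of $z$ plus an element of lower degree. That is impossible, so $y\in k$.

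Second, if $u\in M^\times$ and $\delta u/u\in k$, then $u\in k$. Indeed, $\iota u/u$ is a constant, and (4) forces it to be $1$. In particular $t\in k$.

Third, if $v\in M$, $\delta v\in k$ and $\deg v\le0$, then $v\in k$. Indeed, $\iota v-v$ is a constant of negative degree, so it is zero.

Since $t\in k$, the field $M$ lies in an elementary tower over $k$. If $k\ne M$, Lemma 10 applies. The second property excludes (i). In case (ii), each $u_l$ has finite degree, so (T2) gives $\delta u_l/u_l=O(1)$ and then $v=O(\log t)$. The third property excludes this. Hence $k=M$.

Since $\gamma$ fixes $K$, so does $J$. Every monomial of an element of $K$ therefore satisfies $\psi(\deg\mathfrak m)=1$, and in particular has finite degree. The homomorphisms $\mathbb R/A\to\mathbb C^\times$ separate points, so $\deg\mathfrak m\in A$. ∎

## 5 Proof of Proposition 7

### 5.1 Lemmas for Proving Proposition 7

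We use three results of Zhang, Lu and Zhao (2024).

- If networks of one fixed size approximate ReLU arbitrarily well on $[-1,1]$, then $\varrho$ replaces ReLU. This is their Proposition 10, combined with the homogeneity of ReLU.
- If $\varrho$ has distinct finite one-sided derivatives at a point, then it replaces ReLU (their Theorem 7).
- If $\varrho''(x_0)\neq0$ for some $x_0$, then networks of fixed size approximate $x$ and $xy$ arbitrarily well on compact sets (their Lemmas 15 and 16).

By the second result, the function $\varrho$ in Proposition 7 is not piecewise affine. So the third result applies throughout this section.

For open $U\subset\mathbb R$, let $\mathcal C(U)$ consist of the functions $f$ for which some pair $(N,L)$ has the following property: on every compact subset of $U$, $f$ is a uniform limit of members of $\mathcal{NN}_\varrho\{N,L\}$. We call $(N,L)$ a *size* of $f$.

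These classes contain the polynomials and are closed under sums, products and compositions. The size of the result is bounded in terms of the sizes of the constituents. They are also closed under locally uniform limits of functions of a common size. By difference quotients, they contain the derivatives of their $C^1$ members.

**Lemma 11.** *Suppose that $B\in\mathcal C(\mathbb R)$ satisfies $B(0)=1$ and $B(\pm\infty)=0$. Suppose that $F\in\mathcal C(\mathbb R\setminus\{0\})$ vanishes on $[-1,0)$ and has no zero in $(0,1]$. Then $\varrho$ replaces ReLU.*

*Proof.* Given $\varepsilon$, take $\lambda$ large and let a network $\Phi$ approximate $\lambda F$ closely on $\{\varepsilon\le|x|\le1\}$. Then $B\circ\Phi$ is within $\varepsilon$ of $\mathbf 1_{\{x<0\}}$ on this set.

The function $B$ is bounded. So, whatever $\Phi$ does near $0$, the function $x(1-B(\Phi(x)))$ is within $\varepsilon(1+\sup|B|)$ of ReLU on $[-1,1]$. It lies in $\mathcal C(\mathbb R)$, with a size independent of $\varepsilon$. ∎

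**Lemma 12.** *Let $U=(R,\infty)$ and $\omega=\infty$, or let $U=(0,1/R)$ and $\omega=0$. Let $g\in\mathcal C(U)$ be definable and nonzero near $\omega$, and put $\kappa=\lim_{z\to\omega}zg'(z)/g(z)$.*

*(i) If $\kappa$ is finite, then $g(cy)/g(c)\to y^\kappa$ locally uniformly on $(0,\infty)$ as $c\to\omega$.*

*(ii) If $\kappa$ is infinite, then $\varrho$ replaces ReLU.*

By l'Hôpital's rule, $\kappa=\deg g(t)$ if $\omega=\infty$, and $\kappa=-\deg g(1/t)$ if $\omega=0$.

*Proof.* Put $h=g'/g$. Integrating $h$ from $c$ to $cy$ gives (i).

In (ii), we have $1/h(z)=o(z)$. The definable function $(1/h)'$ has a limit at $\omega$, which must therefore be $0$. For bounded $y$, it follows that $h(\xi)/h(c)\to1$ uniformly for $\xi$ between $c$ and $c+y/h(c)$. Integration gives
$$g\big(c+y/h(c)\big)/g(c)\to e^y$$
locally uniformly, so $\exp\in\mathcal C(\mathbb R)$. The functions $x\exp(-e^{-\lambda x})$ then have a common size, and they tend to ReLU uniformly on $[-1,1]$ as $\lambda\to\infty$. ∎

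### 5.2 Proof of Proposition 7 Based on Lemmas 11 and 12

**Step 1: a negative power.** Suppose that $\varrho$ agrees with a polynomial $q$ near $+\infty$. Then $h=\varrho-q$ vanishes on a maximal half-line $[a,\infty)$. By o-minimality, it has no zero in some $[a-c,a)$. Lemma 11 applies with
$$F(x)=h(a-cx),\qquad B(u)=h(a-c+u^2)/h(a-c),$$
contrary to the hypothesis.

So all derivatives of $\varrho$ have nonzero germs at $+\infty$. By Lemma 12 their degrees are finite, and each differentiation lowers the degree by at least $1$. Applying Lemma 12(i) to a high derivative puts a negative power in $\mathcal C((0,\infty))$. After multiplying by an integer power, we have
$$y^\beta\in\mathcal C((0,\infty))\quad\text{for some }\beta\in[-1,0).$$
From now on, let $B(u)=(1+u^2)^\beta\in\mathcal C(\mathbb R)$.

**Step 2: proof of (a).** Let
$$\Gamma=\{\alpha\in\mathbb R:\ |y|^\alpha\in\mathcal C(\mathbb R\setminus\{0\})\},\qquad I=\Gamma-\Gamma.$$
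The set $\Gamma$ contains $0$ and $2$. Products and compositions show that it is closed under addition and multiplication. Hence $I$ contains $2$ and is closed under subtraction and multiplication.

If $1\in I$, then $\alpha,\alpha+1\in\Gamma$ for some $\alpha$. Lemma 11 then applies to $F(y)=|y|^{\alpha+1}+y|y|^\alpha$, contrary to the hypothesis. So $1\notin I$.

For finite $p\in P$, let $D$ be the $\mathbb R$-algebra generated by $t^{-2}$, $E_p$, $O_p$ and their repeated $\delta$-derivatives. Its fraction field is $K_p$. We have
$$2E_p(1/|z|)=\varrho(p+z)+\varrho(p-z),\qquad 2O_p(1/|z|)=z\big(\varrho(p+z)-\varrho(p-z)\big),$$
and $\delta$ corresponds to $-z\frac d{dz}$. So for each $g\in D$, the even function $g(1/|z|)$ belongs to $\mathcal C$ on a punctured neighborhood of $0$. If $g\ne0$, Lemma 12 shows that $\deg g$ is finite. Taking the limit in Lemma 12(i) on both sides of $0$ gives $-\deg g\in\Gamma$.

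For $p=\infty$, use the generators $t^2$, $E_\infty$, $t^2O_\infty$ and the functions $g(|z|)$. This gives $\deg g\in\Gamma$. In both cases, the degree of any quotient of nonzero elements of $D$ lies in $I$.

**Step 3: proof of (b).** Fix a small $\eta>0$ and consider $\eta\le|x|\le1$. Start with $s=x$ and $R=1/\eta$, so that $|s|\in[1/R,R]$. Apply
$$s\mapsto s\,(s^2)^\beta\quad\text{if }\beta>-1,\qquad s\mapsto\frac{s+s\,(s^2)^{-1}}{2\sqrt R}\quad\text{if }\beta=-1.$$
The sign is preserved, and $R$ is replaced by $R^{|1+2\beta|}$ or $R^{1/2}$ respectively. After $O(\log\log\frac1\eta)$ steps we have $R\le\sqrt2$, so that $|s/R|\in[\frac12,1]$. Another $O(\log\log\frac1\eta)$ steps of (3) bring $s/R$ within $\eta$ of $\operatorname{sgn}x$.

All these maps have a common size in $\mathcal C(\mathbb R\setminus\{0\})$. We obtain a network $\Phi$ of bounded width and depth $O(\log\log\frac1\eta)$ with $|\Phi(x)-\operatorname{sgn}x|\le2\eta$ for $\eta\le|x|\le1$.

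Since $0<B\le1$, the function $x\,B\big(\eta^{-1/2}(\Phi(x)-1)\big)$ is within $O(\eta^{|\beta|})$ of ReLU on all of $[-1,1]$. Take $\eta$ to be a small multiple of $\varepsilon^{1/|\beta|}$. ∎

## 6 Proof of Proposition 8

### 6.1 Lemmas for Proving Proposition 8

Fix $\nu\ge1$ and put $X=\exp_\nu t$. The input will be $\pm1/t$, and the weights will be series in the much larger quantity $X$.

For $r\le\nu$, let $\mathfrak P_r=\mathfrak M_r\circ X$. By (2), every $\mathfrak p\in\mathfrak P_r\setminus\{1\}$ has $|\log\mathfrak p|\ge ct$ for some real $c>0$, and so has infinite degree.

**Lemma 13.** *Let $\phi(x;\theta)$ be a fixed architecture with a definable activation function and weights $\theta$. Suppose that ReLU is a limit in measure on $[-1,1]$ of functions $\phi(\cdot\,;\theta)$. Then there is $r_0\ge1$ such that, for every $\nu\ge r_0$, some weights $\theta$ supported in $\mathfrak P_{r_0}$ satisfy*
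$$|\phi(1/t;\theta)-1/t|\le1/X,\qquad|\phi(-1/t;\theta)|\le1/X.\tag{5}$$

*Proof.* Let $\Delta(s,\theta)$ be the set of $x\in[0,1]$ with $|\phi(x;\theta)-x|>1/s$ or $|\phi(-x;\theta)|>1/s$. For each $s>0$, there is $\theta$ for which this set contains no interval of length $1/s$. This condition is definable, so we can choose such a $\theta(s)$ definably.

For large $s$, the boundary of $\Delta(s,\theta(s))$ consists of the values of finitely many definable functions $\xi_j(s)$. Every point of the set is within $1/s$ of one of them. Choose $r_0$ so that the germs of $\theta$ and of the $\xi_j$ are supported in $\mathfrak M_{r_0}$.

By (T1) we may take $s=X$. By (T3), $\theta(X)$ and the $\xi_j(X)$ are supported in $\mathfrak P_{r_0}$. If $1/t$ belonged to $\Delta(X,\theta(X))$, it would be the leading monomial of some $\xi_j(X)$. This is impossible, because $1/t\notin\mathfrak P_{r_0}$. ∎

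We now define the automorphism. Let $\Lambda\ni1$ be an additive subgroup of $\mathbb R$, and let $\chi:\Lambda\to\{\pm1\}$ be a homomorphism with $\chi(1)=-1$. For $r\le\nu$, let $F_r$ be the field of transseries whose monomials have the form
$$\mathfrak p\,t^\beta\mathfrak s,\qquad\mathfrak p\in\mathfrak P_r,\quad\beta\in\Lambda,\quad\mathfrak s\in\mathfrak S.$$
Comparing degrees shows that this factorization is unique.

Let $\sigma$ multiply the coefficient of $\mathfrak p\,t^\beta\mathfrak s$ by $\chi(\beta)$. It is an automorphism of each $F_r$. It preserves leading monomials and respects infinite sums. It fixes every series supported in $\mathfrak P_r\mathfrak S$, and $\sigma t=-t$.

**Lemma 14.** *Let $a\in F_r$ be nonzero, with leading monomial $\mathfrak m=\mathfrak p\,t^\beta\mathfrak s$.*

*(i) If $\alpha\beta\in\Lambda$ and $\chi(\alpha\beta)=1$, then $|a|^\alpha\in F_r$ and $\sigma(|a|^\alpha)=|\sigma a|^\alpha$.*

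*(ii) If $r<\nu$, then $\log|a|\in F_{r+1}$ and $\sigma(\log|a|)=\log|\sigma a|$.*

*(iii) Let $a$ be infinite, let $\mathfrak n\in\mathfrak S\cap\mathfrak M_k\cap\mathcal H$, and let $r+k<\nu$. Then $\mathfrak n(|a|)\in F_{r+k+1}$ and $\sigma(\mathfrak n(|a|))=\mathfrak n(|\sigma a|)$.*

*If $a$ is supported in $\mathfrak P_r$, then the values in (ii) and (iii) are supported in $\mathfrak P_{r+1}$ and $\mathfrak P_{r+k+1}$ respectively.*

*Proof.* Write $|a|=c\,\mathfrak m(1+\eta)$ with $c>0$ and $\eta=o(1)$. Then $|\sigma a|=c\,\mathfrak m(1+\sigma\eta)$.

For (i), expand $(1+\eta)^\alpha$ by the binomial series, and note that $\sigma$ fixes $\mathfrak m^\alpha$.

For (ii), expand $\log(1+\eta)$. The series $\log\mathfrak m=\log\mathfrak p+\beta\log t+\log\mathfrak s$ is supported in $\mathfrak P_{r+1}\cup\mathfrak S$, so $\sigma$ fixes it. The assertion about supports follows from the same expansion.

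We prove (iii), together with its assertion about supports, by induction on $k$. For $k=0$ we have $\mathfrak n=1$.

Let $k\ge1$ and $b=\log\mathfrak n\in\mathcal H$. Each monomial of $b$ is slow and lies in $\mathcal H$. It either belongs to $\mathfrak M_{k-1}$ or equals $\log_jt$ with $j\le k$. Apply the induction hypothesis, or (ii) repeatedly, to each monomial, and sum by (T3). This gives
$$u:=b(|a|)\in F_{r+k},\qquad\sigma u=b(|\sigma a|).$$
If $a$ is supported in $\mathfrak P_r$, the same argument shows that $u$ is supported in $\mathfrak P_{r+k}$, and hence $e^u$ in $\mathfrak P_{r+k+1}$.

For general $a$, we must check that exponentiating $u$ creates no new power of $t$. We claim that
$$u=u_0+o(\log t)\quad\text{with $u_0$ supported in }\mathfrak P_{r+k}.\tag{6}$$
If $\mathfrak p=1$, then $u=o(\log|a|)=o(\log t)$, and we take $u_0=0$.

Otherwise $\mathfrak p$ is infinite. Take $u_0=b(\mathfrak p)$, which is supported in $\mathfrak P_{r+k}$ by the case just treated. The germ $\delta b$ tends to $0$, so the mean value theorem and (T1) give
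$$b(|a|)-b(\mathfrak p)=o\big(\log(|a|/\mathfrak p)\big)=o(\log t).$$
This proves (6).

Let $b_0$ and $b_1$ be the purely infinite parts of $u_0$ and $u-u_0$. Then $u=b_0+b_1+c'+\eta'$, with $c'$ real and $\eta'\in F_{r+k}$ infinitesimal. By (6), $e^{b_0}\in\mathfrak P_{r+k+1}$ and $e^{b_1}\in\mathfrak S$, and $\sigma$ fixes $b_0$, $b_1$, $e^{b_0}$ and $e^{b_1}$. Expanding $e^{\eta'}$ gives $e^u\in F_{r+k+1}$ and $\sigma e^u=e^{\sigma u}$, which is (iii). ∎

### 6.2 Proof of Proposition 8 Based on Lemmas 13 and 14

Suppose that ReLU is such a limit. There are finitely many architectures of width at most $N$ and depth at most $L$, so Lemma 13 applies to one of them. In each case we choose $\Lambda$, $\chi$ and $\nu$ so that
$$\sigma\big(\phi(1/t;\theta)\big)=\phi(-1/t;\theta).\tag{7}$$
This contradicts (5), because $\sigma$ preserves leading monomials. Since $\sigma$ fixes the weights, it suffices to show that it commutes with every application of $\varrho$ in the network.

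**Case (a).** Let $\Lambda$ be the ring generated by $1$ and $S(\varrho)$. For an integer polynomial $Q$ and exponents $\alpha_j$, put
$$\chi\big(Q(\alpha_1,\dots,\alpha_l)\big)=(-1)^{Q(0)}.$$
This is well defined precisely because there is no odd relation. Moreover, $\chi(\alpha\beta)=1$ for all $\alpha\in S(\varrho)$ and $\beta\in\Lambda$.

Choose $k\ge1$ so that all $E_p$ and $O_p$ are supported in $\mathfrak M_k$. This is possible because $P$ is finite and all other points give power series in $t^{-2}$. Put $\nu=r_0+L(k+1)$.

Let $a\in F_r$ with $r+k<\nu$. We claim that $\varrho(a)\in F_{r+k+1}$ and $\sigma\varrho(a)=\varrho(\sigma a)$. This is clear if $a$ is real.

If $a$ is infinite, put $p=\infty$ and $z=a$. Otherwise write $a=p+1/z$, with $p$ real and $z\in F_r$ infinite. In both cases $\varrho(a)=\varrho_p(z)$ and $\varrho(\sigma a)=\varrho_p(\sigma z)$.

By (T3), both $E_p(|z|)$ and $O_p(|z|)$ are sums of terms $c\,|z|^\alpha\mathfrak n(|z|)$, with $\alpha\in S(\varrho)$ and $\mathfrak n\in\mathfrak S\cap\mathfrak M_k\cap\mathcal H$. Lemma 14 applies to each term, and (1) gives the claim. Induction over the layers proves (7).

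**Case (b).** Let $\Lambda_\ell=\mathbb Z+\mathbb Z\alpha+\dots+\mathbb Z\alpha^\ell$. Take $\Lambda=\Lambda_L$, $\nu=r_0$ and $\chi(\sum n_j\alpha^j)=(-1)^{n_0}$. Linear independence makes $\chi$ well defined.

Let $\ell<L$, and suppose that all monomials of $a\neq0$ have $\beta\in\Lambda_\ell$. Then Lemma 14(i) applies. By the binomial expansion, all monomials of $|a|^\alpha$ have $\beta\in\alpha\Lambda_\ell+\Lambda_\ell=\Lambda_{\ell+1}$. The case $a=0$ is trivial. Starting from the input, where $\ell=0$, we obtain (7) after at most $L$ layers. ∎

## 7 Proof of Proposition 9

The idea is to find a wide annulus on which no neuron meets a singularity of $\varrho$. A suitable odd number of half-turns then carries the value of the network at $r$ to its value at $-r$.

**Step 1: local form of $\varrho$.** Choose a squarefree real polynomial $\Psi(u,v)$ of degree $d$, with no nonconstant factor depending only on $u$, such that $\Psi(u,\varrho(u))=0$ on $\mathbb R$. Let $Z$ consist of $0$, $1$, $\infty$ and the complex zeros of its leading coefficient and discriminant in $v$. Outside $Z$, the roots of $\Psi(u,\cdot)$ continue holomorphically along every path.

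Put $\ell_p(u)=u-p$ and $\ell_\infty(u)=1/u$. By Puiseux's theorem and the hypothesis, there is an odd $q\ge1$ such that $q\alpha$ is an even integer for every exponent $\alpha$. For each real or infinite $p\in Z$, (1) therefore gives a function $H_p$, holomorphic in a punctured disk about $0$, with
$$\varrho(u)=H_p(z)\quad\text{whenever } z^q=\ell_p(u)\text{ and $z\neq0$ is real and small}.\tag{8}$$
The same $H_p$ serves both signs of $z$.

Cover $\mathbb R\cup\{\infty\}$ by finitely many disks $D_p=\{|\ell_p|<c_p\}$ with real or infinite centers. For $p\in Z$, take the disk within the range of (8). For $p\notin Z$, take it so small that $\varrho$ extends holomorphically to it. Choose $\lambda\in(0,\frac1{10})$ so that every closed spherical ball of radius $\lambda$ about a real point lies in one of these disks.

**Step 2: a wide annulus.** Let $\phi$ have $n\ge1$ neurons and error at most $\varepsilon$, with $\varepsilon$ small. Write the neurons as $y_j=\varrho(g_j)$, where $g_j$ is affine in $x,y_1,\dots,y_{j-1}$. Put $y_0=x$ and $g_{n+1}=\phi/x$.

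The equations $\Psi(g_j,y_j)=0$ define a subset of $\mathbb C^{n+1}$ with finite fibers over $x$, so its dimension is at most $1$. By Bézout's inequality (Heintz, 1983), the degrees of its irreducible curves sum to at most $d^n$.

On the compact Riemann surface of such a curve of degree $D$, each $g_j$ is either constant or takes each value at most $D$ times. Mark the $x$-coordinates of all points at which a nonconstant $g_j$ lies in $Z$. There are at most $M=(n+1)|Z|d^n$ marked points.

Hence $\{\sqrt\varepsilon<|x|<1\}$ contains an annulus $re^{-T}<|x|<re^T$ without marked points, where
$$T=\frac{\log(1/\varepsilon)}{8(M+1)}.$$
There is room to move $r$, so we may assume that all neurons are analytic near $r$. Their joint germ then lies on one of the curves.

Put $x=re^w$. We continue the neurons, in order, from $w=0$ to the strip $|\operatorname{Re}w|<T$. Suppose that $g_j$ has been continued. If it is constant, so is $y_j$. Otherwise it omits $Z$, because lifting a path to the Riemann surface shows that a value in $Z$ would produce a marked point. The strip is simply connected, so $y_j$ continues as well. In the same way, $g_{n+1}$ is constant or omits $Z$.

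By the theorems of Montel and Marty, holomorphic functions on the unit disk that omit $0$ and $1$ have spherical derivative at the center bounded by an absolute constant $C_0$. So every $g_j$ has spherical derivative at most $C_0/T$ on the imaginary axis.

Suppose, for a contradiction, that $T\ge2\pi q^nC_0/\lambda$. Then, in the spherical metric,
$$\operatorname{dist}\big(g_j(is),g_j(0)\big)\le\lambda\qquad\text{for }|s|\le2\pi q^n\text{ and }j\le n+1.\tag{9}$$

**Step 3: continuation from $r$ to $-r$.** Put $s_j=\pi q^j$. We claim that $s\mapsto y_j(is)$ has period $2s_j$, and that $y_j(is_j)$ is the actual value of neuron $j$ at $x=-r$. This holds for $j=0$.

Assume the claim for all indices below $j$, and put $\tau=s_{j-1}$. This is an odd multiple of each earlier $s_l$. So $g_j(is)$ has period $2\tau$, and $g_j(i\tau)$ is the actual value of $g_j$ at $-r$. By (9), the curve $g_j(is)$ lies in a single $D_p$. The claim follows at once if $g_j$ is constant or $p\notin Z$.

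Otherwise $h(s)=\ell_p(g_j(is))$ never vanishes. It is real at $0$ and at $\tau$, so its argument changes by $m\pi$ on $[0,\tau]$ for some integer $m$. Schwarz reflection gives $h(-s)=\overline{h(s)}$. Together with periodicity, this shows that the argument changes by $m\pi$ on every interval $[l\tau,(l+1)\tau]$.

Let $z(s)$ be the continuous $q$-th root of $h(s)$ with $z(0)$ real. Then $z$ has period $2q\tau$, and $z(q\tau)$ is real. Since $q$ is odd, $z(q\tau)^q=h(q\tau)=h(\tau)$. By analytic continuation, $y_j(is)=H_p(z(s))$. Now (8) gives $y_j(iq\tau)=\varrho(g_j(i\tau))$, which proves the claim.

**Step 4: conclusion.** By Step 3,
$$g_{n+1}(0)=\frac{\phi(r)}r,\qquad g_{n+1}(is_n)=\frac{\phi(-r)}{-r}.$$
Since $r>\sqrt\varepsilon$, these values are within $\sqrt\varepsilon$ of $1$ and of $0$ respectively. For small $\varepsilon$, this contradicts (9).

Therefore $T<2\pi q^nC_0/\lambda$. This gives $\log(1/\varepsilon)\le C^n$, with $C$ depending only on $\varrho$. ∎
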